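\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{conjecture}[definition]{Conjecture}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newenvironment{proofstep}[1]{\par\medskip\hrule\smallskip\noindent\textbf{#1}\par\noindent}{\par\smallskip\hrule\medskip}

\title{Induced Supports: A Sharp Resolution of the Common Entropy Conjecture for Latent Confounders}
\author{Claude}
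\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The common entropy of two discrete variables is the least entropy of a latent variable that makes them conditionally independent. It has been proposed as a test that separates causation from confounding. The test rests on a conjecture of Kocaoglu, Shakkottai, Dimakis, Caramanis and Vishwanath (2020): in a random causal model with a direct edge, the common entropy is at least a constant fraction of the smaller marginal entropy. We settle this conjecture. Let $N$ be the smaller observed alphabet size and $k\le N$ the number of states of the confounder. The conjecture holds \textbf{if and only if $k=O(\log N)$}, and without a confounder the common entropy is $\log N-O(1)$. For every $k$ we determine the common entropy up to a factor $1+o(1)$. The lower bounds parallel an idea from learning with verified demonstrations: replace a rich class of probabilistic models by its much smaller class of supports, then pass from support size to entropy through a probability floor. A vanishing R\'enyi order, borrowed from that setting, repairs the test. Shannon entropy tolerates only a polylogarithmic number of confounder states, whereas R\'enyi entropy of order $1/\log N$ tolerates $\Omega(N)$ states and can be used with polynomially many samples.
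\end{abstract}

\section{Introduction}

Two observed variables can be dependent because one causes the other, or because a hidden confounder drives both. Their joint distribution alone cannot distinguish these explanations, since a sufficiently complicated confounder reproduces any table of probabilities. The question becomes meaningful if confounders are assumed to be simple. \citet{kocaoglu2020} propose to find the simplest latent variable that explains all of the dependence, and to report a causal edge if even that variable is too complicated. Its entropy is called the \textbf{common entropy}.

When simplicity means support size, this proposal has a proof. A random table generated with a causal edge almost surely needs as many latent states as the smaller observed alphabet has. Support size is sensitive to arbitrarily small perturbations, however, so the method is run with Shannon entropy. For large alphabets, \citet{kocaoglu2020} support this substitution with simulations and a conjecture. Their support-size theorem does not help to prove it, because a latent variable can have many states and almost no entropy.

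We settle the conjecture with a counting argument resembling one that \citet{dhanakshirur2026} use to analyze entropy-regularized fine-tuning. A class of probabilistic models may be far too rich for a union bound while the class of their supports is small. Information about supports can then be converted into information about R\'enyi entropy, given a lower bound on the relevant probabilities. In our problem the heaviest $r$ latent states form a matrix of rank at most $r$ that lies below the observed table. The set where this matrix exceeds a threshold must avoid every unusually small cell of the table. There are few such sets and the small cells fall at random, so the set is nearly empty. This bounds the weight of any $r$ latent states, and the bound turns out to be asymptotically exact.

\paragraph{Contributions.} Write $N$ for the smaller observed alphabet size and $k$ for the number of confounder states.
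\begin{enumerate}
\item We show that a causal edge can be hidden almost completely. With $k=\lceil\log^4N\rceil$, the Shannon common entropy tends to zero (Proposition~\ref{prop:counter}).
\item We find the asymptotic value of the Shannon common entropy for all $k\le N$, and the R\'enyi common entropy of each order in $(0,1)$ up to $O(\log\log N)$ (Theorem~\ref{th:main}). The conjecture holds exactly when $k=O(\log N)$ (Corollary~\ref{cor:conj}).
\item We locate the largest confounder that each order tolerates (Corollary~\ref{cor:detect}). We also show that entropy-regularized cross-entropy with a vanishing order detects the edge from polynomially many samples (Corollary~\ref{cor:erce}).
\end{enumerate}

\section{Related Work}

\subsection{Entropy as a Measure of Causal Simplicity}

\paragraph{Detecting an edge.} The closest work is \citet{kocaoglu2020}. They introduce R\'enyi common entropy, prove the order-zero theorem for the random model used here, and give an iterative algorithm that searches for a low-entropy latent variable. Their Shannon identifiability guarantee concerns binary variables. We know of no earlier proof or refutation of their conjecture for growing alphabets, even without a confounder.

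\paragraph{Orienting an edge.} \citet{kocaoglu2017} and \citet{compton2020,compton2022} assume that there is no confounder and ask which variable is the cause. Their quantity is a minimum-entropy coupling of conditional distributions. This is a different optimization problem with its own conjecture, which we do not address.

\subsection{Common Information and Nonnegative Rank}

Common entropy was defined by \citet{kumar2014} as a one-shot, exact counterpart of the common information of \citet{wyner1975}. At order zero it is the logarithm of the nonnegative rank. \citet{braun2013} use common information to bound the nonnegative rank from below. We need the opposite direction, from a statement about rank to one about entropy. The general lower bound by mutual information is of no use here, since the mutual information stays bounded in our model. Our upper bound peels off product distributions at successively finer scales, in the spirit of the dyadic scheme of \citet{li2017} for continuous variables.

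\subsection{Learning Through Supports}

\citet{dhanakshirur2026} show that cross-entropy with a R\'enyi penalty of vanishing order learns to satisfy a verifier, with sample complexity governed by the number of distinct supports in the class. We borrow three things from them: the term ``induced support class'', the comparison of support size with R\'enyi entropy through a floor (their Lemma~B.3), and the penalized objective. We do not invoke their theorem. Related uses of output size appear in \citet{cohen2025}.

The remaining tools are classical. The union bound is the Occam argument of \citet{blumer1987}. Counting the sign patterns of low-rank matrices goes back to \citet{alon1985}, and \citet{srebro2004} use the bound of \citet{warren1968} in this way to prove generalization for matrix completion. The principle that large rectangles cannot avoid small entries is familiar from corruption bounds in communication complexity \citep{razborov1992}.

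\section{Limitation of Shannon Common Entropy}

\subsection{Problem Setup}

Let $P$ be the distribution of a pair $(X,Y)$ on $[m]\times[n]$, viewed as a matrix. Logarithms are natural, and
\[N:=\min\{m,n\},\qquad M:=\max\{m,n\},\qquad L:=\log N.\]
For a probability vector $w$ and $\alpha\in(0,1)$, let $S_\alpha(w):=(\sum_iw_i^\alpha)^{1/(1-\alpha)}$. Let $S_0(w)$ be the support size and $S_1(w):=e^{H(w)}$, where $H$ is Shannon entropy. The R\'enyi entropy is $H_\alpha:=\log S_\alpha$.

\begin{definition}
A \textbf{latent model} of $P$ is a finite or countable decomposition $P=\sum_iw_i\,u_iv_i^{\top}$, where $w$, $u_i$ and $v_i$ are probability vectors. The \textbf{common entropy} of order $\alpha$ is $G_\alpha:=\inf H_\alpha(w)$, the infimum being over all latent models of $P$.
\end{definition}

Using the observed variable with the smaller alphabet as the latent variable shows that $G_\alpha\le L$. We work in the uniform generative model of \citet{kocaoglu2020}.

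\begin{assumption}\label{ass:ugm}
The causal graph has edges $Z\to X$, $Z\to Y$ and $X\to Y$, where $Z\in[k]$ is hidden and $1\le k\le N$. The law $q$ of $Z$, the laws of $X$ given $Z=z$, and the laws of $Y$ given $(X,Z)=(x,z)$ are drawn independently and uniformly from their simplices.
\end{assumption}

This is called the \emph{triangle graph}, and the case $k=1$ is the \emph{direct graph}. We stop at $k=N$ because a confounder with $N$ states can already produce every table without an edge. \citet{kocaoglu2020} prove that $G_0=L$ almost surely. In our notation their conjecture is the following.

\begin{conjecture}[\citealp{kocaoglu2020}]\label{conj}
For the direct and triangle graphs there are constants $\vartheta,b>0$ such that, with probability at least $1-N^{-b}$,
\[G_1>\vartheta\min\{H(X),H(Y)\}.\]
\end{conjecture}

We read this, and all asymptotic statements, along a sequence of triples $(m,n,k)$ with $N\to\infty$. The ratio $M/N$ is arbitrary. \emph{With high probability} means with probability tending to one, and $o_P,O_P$ are the usual orders in probability. The letters $c,C$ denote positive absolute constants that may change between occurrences.

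\subsection{Counter-example}

A confounder of entropy $O(\log\log N)$ is enough to separate Shannon entropy from support size completely. The full proof is in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:counter}
Let $m=n=N$ and $k=\lceil L^4\rceil$. With high probability,
\[\min\{H(X),H(Y)\}\ge L-C\qquad\text{and}\qquad G_1\le 2/\sqrt L.\]
\end{proposition}

\begin{proof}[Proof sketch]
Let $p$ be the law of $X$ and write $P_{xy}=p_xR_{xy}/n$. Each $R_{xy}$ is a weighted average of $k$ independent variables of mean one. Outside a negligible set of rows, these averages stay above a floor $1-\epsilon$ with $\epsilon=O(\sqrt{L/k})$. A single latent state, under which $X\sim p$ and $Y$ is uniform, can therefore be given weight about $1-\epsilon$. The remaining mass is generated by one state per row. The entropy of this model is $O(\epsilon\log(N/\epsilon))=O(L^{-1/2})$.
\end{proof}

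The example shows that the probability floor of the table matters: mass below the floor can be shared by all rows at almost no cost. Smaller groups of rows have higher floors and can share more. The next section shows that, to first order, no latent model does better than sharing of this kind.

\section{Common Entropy Through Induced Supports}

\begin{definition}
For an $m\times n$ matrix $\Theta$ of rank at most one, the \textbf{induced support class} of the matrices of rank at most $r$ is
\[\cR_r(\Theta):=\big\{\{(x,y):Q_{xy}>\Theta_{xy}\}\;:\;\rank Q\le r\big\}.\]
The \textbf{residual mass} of $P$ at rank $r$ is
\[\tau(r):=1-\sup\Big\{\sum_{x,y}Q_{xy}\;:\;\rank Q\le r,\ Q\le P\text{ entrywise}\Big\}.\]
\end{definition}

The entries of $Q$ may be negative. Any $r$ states of a latent model form an admissible $Q$. Hence every latent model, with its weights in decreasing order, satisfies
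\begin{equation}\label{eq:tail}
\sum_{i>r}w_i\ge\tau(r).
\end{equation}
To state the result, let $\xi$ be the product of two independent exponential variables of mean one. For $t\in(0,1]$ and $\beta>0$ put
\[I(t):=\sup_{v\ge0}\big\{\bE\log(1+v\xi)-vt\big\},\qquad \Lambda(\beta):=\int_0^1\big(1-\beta I(t)\big)_+\,dt.\]
The function $I$ is continuous and decreases strictly from $I(0+)=\infty$ to $I(1)=0$. In particular $0<\Lambda(\beta)<1$.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{ass:ugm} holds.
\begin{enumerate}
\item[(i)] With probability at least $1-C/N$,
\[G_1\ge L-2k\big(1-e^{-L/(2k)}\big)-C\ge L-2k-C.\]
\item[(ii)] If $k/L\to\beta\in(0,\infty)$, then $G_1=(\Lambda(\beta)+o_P(1))L$.
\item[(iii)] If $k/L\to\infty$, then
\[G_1=(1+o_P(1))\sqrt{\frac{8L}{k}}\Big(\frac23L+\frac12\log k\Big).\]
\item[(iv)] With probability at least $1-C/N$, simultaneously for all $\alpha\in[0,1)$,
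\[e^{G_\alpha}\ge cN\big(c/\sqrt k\big)^{\alpha/(1-\alpha)}.\]
For each fixed $\alpha\in(0,1)$, with high probability,
\[G_\alpha=\Big(L-\frac{\alpha}{2(1-\alpha)}\log k\Big)_++O_\alpha(\log L).\]
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
The upper bounds apply the construction of Proposition~\ref{prop:counter} at every dyadic scale. The lower bounds take three steps.

\begin{proofstep}{Step 1: Induced Supports + Small Cells}
Show that if each $R_{xy}$ falls below $1-s$ with probability at least $\delta$, and $r$ is well below $\delta N$, then $\tau(r)$ is at least about $s$.
\end{proofstep}
\begin{proofstep}{Step 2: Residual Mass + R\'enyi Entropy}
Take $r$ proportional to $N$, and show that $S_\alpha(w)\ge r\,\tau(r)^{\alpha/(1-\alpha)}$.
\end{proofstep}
\begin{proofstep}{Step 3: Residual Mass + Shannon Entropy}
Take $r=N^{1-a}$, find the matching $s$ by a large deviation estimate, and integrate over $a$.
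\end{proofstep}

The main point is Step 1. Let $\Theta_{xy}=p_x(1-s)/n$. If $Q\le P$, the set $\{Q>\Theta\}$ contains no cell with $R_{xy}\le1-s$. A fixed set of $\gamma mn$ cells has this property with probability at most $e^{-\delta\gamma mn}$. There is a continuum of matrices $Q$, but $\log|\cR_r(\Theta)|=O(rM\log(eN/r))$. A union bound over the induced supports therefore shows that $Q\le\Theta$ outside a small fraction of the cells. A second-moment bound limits the excess mass on those cells, so $Q$ has total mass at most about $1-s$.
\end{proof}

\begin{corollary}\label{cor:conj}
Under Assumption~\ref{ass:ugm}, Conjecture~\ref{conj} holds if and only if $k=O(\log N)$. If $k=o(\log N)$, it holds for every $\vartheta<1$ and $b<1$. For the direct graph, $G_1\ge\min\{H(X),H(Y)\}-C$ with probability at least $1-C/N$.
\end{corollary}

\begin{proof}
The smaller marginal entropy is at most $L$. By Lemma~\ref{lem:moments} it is at least $L-C$ with high probability. The first bound in (i) equals $\int_0^L(1-e^{-u/(2k)})\,du-C$. This is $\Omega(L)$ when $k=O(L)$, it is $(1-o(1))L$ when $k=o(L)$, and it is $L-O(1)$ when $k=1$. If $k/L$ is unbounded, then (iii) gives $G_1=o_P(L)$ along a subsequence.
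\end{proof}

\section{Detecting a Causal Edge}

\subsection{The Role of the R\'enyi Order}

Without the edge $X\to Y$, the confounder would itself be a latent model, and so $G_\alpha\le H_\alpha(q)$. We call the edge \emph{visible at order $\alpha$} if $G_\alpha>H_\alpha(q)$ and \emph{hidden} if $G_\alpha<H_\alpha(q)$. When the edge is hidden, the same table is produced by a model with no edge and a confounder simpler than the true one.

\begin{corollary}\label{cor:detect}
Fix $\epsilon>0$, and let $k_*:=32L^3/(81\log^2L)$ and $\kappa_\alpha:=2(1-\alpha)/(2-\alpha)$. Under Assumption~\ref{ass:ugm}, the following hold with high probability.
\begin{center}
\begin{tabular}{lll}
\toprule
Order & Edge is visible if & Edge is hidden if\\
\midrule
$\alpha=1$ & $k\le(1-\epsilon)k_*$ & $k\ge(1+\epsilon)k_*$\\
fixed $\alpha\in(0,1)$ & $k\le N^{\kappa_\alpha-\epsilon}$ & $k\ge N^{\kappa_\alpha+\epsilon}$\\
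$\alpha\le1/L$ & $k\le cN$ & \\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The last row matches the order-zero theorem up to a constant factor. Both corollaries of this section are proved in Appendix~\ref{app:cor}.

\subsection{Finite Samples}

Given independent observations $(X_j,Y_j)_{j=1}^\nu$, we score a latent model with weights $w$ and joint law $P'$ by
\[\frac1\nu\sum_{j=1}^\nu-\log P'_{X_jY_j}+\lambda S_\alpha(w).\]
This is the objective of \citet{dhanakshirur2026} with the penalty placed on the latent variable. We take $\lambda$ small, where they take it large, because here the fitted model must reproduce the table. Let $\hat w$ be the weights of any latent model whose score is within $\lambda$ of the infimum.

\begin{corollary}\label{cor:erce}
Let $\alpha=1/L$, $\lambda=(mn)^{-4}$ and $\nu\ge(mn)^6$. There is an absolute constant $c_*>0$ such that each of the following holds with probability at least $1-C/N$.
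\begin{enumerate}
\item[(a)] If $P$ is any table that has a latent model with $S_\alpha(w)\le c_*N$, then $S_\alpha(\hat w)<2c_*N$.
\item[(b)] If $P$ is drawn according to Assumption~\ref{ass:ugm}, then $S_\alpha(\hat w)\ge2c_*N$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

In the uniform generative model, Shannon common entropy is comparable to the logarithm of the least latent support size exactly when the confounder has $O(\log N)$ states. The gap between the two is determined by the probability floors of the table at all scales. Counting induced supports gives the lower bounds, and a dyadic construction matches them. Lowering the R\'enyi order recovers the range of the support-size theorem up to a constant factor, in a form that tolerates sampling error.

Two questions remain. First, for the direct graph we determine $G_1$ only up to an additive constant, and we do not know whether $\min\{H(X),H(Y)\}-G_1$ tends to zero. Second, Corollary~\ref{cor:erce} is purely statistical. We have not optimized its sample size, and we give no efficient algorithm for minimizing its objective.

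\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We prove the upper bound in the generality needed for Theorem~\ref{th:main}. Throughout the appendices, $N$ is sufficiently large.

\subsection{The Random Table}

Let $\omega_{xz}$ be the probability of $Z=z$ given $X=x$. Let $U_{xyz}$ be $n$ times the probability of $Y=y$ given $(X,Z)=(x,z)$. Then
\[P_{xy}=\frac{p_x}{n}R_{xy},\qquad R_{xy}=\sum_z\omega_{xz}U_{xyz}.\]
Let $\cF$ be generated by $q$ and the laws of $X$ given $Z$, and write $\bP_\cF,\bE_\cF$ for conditioning on $\cF$. Both $p$ and $\omega$ are $\cF$-measurable, and the array $(U_{xyz})$ is independent of $\cF$.

For fixed $(x,y)$, the $U_{xyz}$ are independent copies of a variable $U$ with the nonincreasing density $g(u)=\frac{n-1}{n}(1-u/n)_+^{n-2}$ on $[0,\infty)$. It has mean $1$ and variance $\frac{n-1}{n+1}$, satisfies $\bE U^j\le j!$, and converges in law to a standard exponential variable.

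Norms are Euclidean. Put $\sigma:=\|q\|$, so that $1/k\le\sigma^2\le1$ and $\bE\sigma^2=2/(k+1)$. We realize $q_z$ as $e_z/\sum_{z'}e_{z'}$, and the probability of $X=x$ given $Z=z$ as $e_{xz}/A_z$. Here all $e_z,e_{xz}$ are independent standard exponential variables and $A_z:=\sum_xe_{xz}$.

\begin{lemma}\label{lem:moments}
With probability at least $1-C/N$, we have $\max_z|A_z/m-1|\le N^{-1/3}$ and
\begin{gather*}
m\sum_xp_x^2\le C,\qquad m\sum_xp_x^2\|\omega_x\|^2\le C\sigma^2,\qquad\sum_xp_x\|\omega_x\|\ge\frac\sigma4,\\
\frac mn\sum_{x,y}p_x^2(R_{xy}-1)^2\le C\sigma^2.
\end{gather*}
On this event, $H(X)\ge\log m-C$ and $H(Y)\ge\log n-C$.
\end{lemma}

\begin{proof}
By Bernstein's inequality, the claim about $A_z$ fails with probability at most $2ke^{-cN^{1/3}}$. When it holds, $J_{xz}:=mp_x\omega_{xz}=q_ze_{xz}m/A_z$ is within a factor $2$ of $q_ze_{xz}$. Jensen's inequality then gives
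\[(mp_x)^2\le4\sum_zq_ze_{xz}^2,\qquad\frac{\|J_x\|^4}{\sigma^4}\le16\sum_z\frac{q_z^2}{\sigma^2}e_{xz}^4,\qquad\frac{\|J_x\|}{\sigma}\ge\frac12\sum_z\frac{q_z^2}{\sigma^2}e_{xz}.\]
Given $q$, each right-hand side is i.i.d.\ over $x$ with bounded mean and variance, and the last has mean $1/2$. By Chebyshev's inequality, with probability $1-C/m$ their averages over $x$ are at most $C$, at most $C$ and at least $1/4$, respectively. This gives $\frac1m\sum_x\|J_x\|^4\le C\sigma^4$ and the first three displayed bounds.

The left side of the fourth bound is $\frac1m\sum_xB_x$, where
\[B_x:=\frac1n\sum_y\Big(\sum_zJ_{xz}(U_{xyz}-1)\Big)^2.\]
Given $\cF$, the $B_x$ are independent, with $\bE_\cF B_x\le\|J_x\|^2$ and $\bE_\cF B_x^2\le C\|J_x\|^4$. Their average thus has conditional mean at most $C\sigma^2$ and variance at most $C\sigma^4/m$. Chebyshev's inequality gives the fourth bound.

Finally, let $\pi$ be the law of $Y$. By Cauchy--Schwarz, $n\|\pi\|^2\le\frac mn\sum_{x,y}p_x^2R_{xy}^2\le C$. The entropy bounds follow from $H(w)\ge-\log\|w\|^2$.
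\end{proof}

\subsection{The Probability Floor}

\begin{lemma}\label{lem:crude}
There is an absolute constant $c_1\in(0,1)$ such that, for all $x,y$ and $t\in(0,1]$,
\[\bP_\cF\big(R_{xy}\le1-c_1\|\omega_x\|\big)\ge c_1\qquad\text{and}\qquad\bP_\cF(R_{xy}\le t)\ge c_1t^k.\]
\end{lemma}

\begin{proof}
Given $\cF$, the variable $1-R_{xy}$ is centered. Its variance lies between $\|\omega_x\|^2/2$ and $\|\omega_x\|^2$, and its fourth moment is at most $C\|\omega_x\|^4$. H\"older's inequality gives $\bE_\cF(1-R_{xy})_+=\frac12\bE_\cF|1-R_{xy}|\ge c\|\omega_x\|$. The Paley--Zygmund inequality now yields the first claim. For the second, we rescale and use that $g$ is nonincreasing:
\[\bP_\cF(R_{xy}\le t)=t^k\int_{u\ge0,\ \langle\omega_x,u\rangle\le1}\prod_zg(tu_z)\,du\ge t^k\,\bP_\cF(R_{xy}\le1).\qedhere\]
\end{proof}

The sharp estimates concern two regimes, which we treat together. Define a scale $\rho$ and a continuous increasing function $\Delta$ on $(0,\infty)$ by
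\[
\begin{array}{lll}
\rho:=1,&\Delta(a):=1-I^{-1}(a/\beta),&\text{if }k/L\to\beta\in(0,\infty),\\[2pt]
\rho:=\sqrt{L/k},&\Delta(a):=\sqrt{8a},&\text{if }k/L\to\infty.
\end{array}
\]
The integral $\int_0^1\Delta$ equals $\Lambda(\beta)$ in the first regime, since both are the area of $\{(a,t)\in(0,1)^2:\beta I(t)<a\}$. It equals $\frac23\sqrt8$ in the second. Parts (ii) and (iii) of Theorem~\ref{th:main} therefore both say that $G_1=(1+o_P(1))F$, where
\begin{equation}\label{eq:F}
F:=\rho\Big(L\int_0^1\Delta(a)\,da+\Delta(1)\log\frac1\rho\Big).
\end{equation}

For fixed $x$, the variables $\xi_{xz}:=e_ze_{xz}$, $z\in[k]$, are independent copies of $\xi$. Call row $x$ \emph{typical} if their empirical distribution function is uniformly within $L^{-1/4}$ of that of $\xi$, and their first three empirical moments are within $L^{-1/4}$ of $1$, $4$ and $36$.

\begin{lemma}\label{lem:sharp}
In either regime, the atypical rows have total $p$-mass $o_P(\rho)$. Suppose that $\max_z|A_z/m-1|\le N^{-1/3}$, and let $V:=(1-R_{xy})/\rho$. Then for each fixed $a>0$, uniformly over typical rows $x$,
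\[\bP_\cF\big(V\ge\Delta(a)\big)\ge N^{-a-o(1)}\qquad\text{and}\qquad\bE_\cF\big(V-\Delta(a)\big)_+\le N^{-a+o(1)}.\]
\end{lemma}

\begin{proof}
By the Chebyshev and Dvoretzky--Kiefer--Wolfowitz inequalities, a row is atypical with probability at most $C\sqrt L/k$. By Cauchy--Schwarz and Lemma~\ref{lem:moments}, the atypical rows have mass $O_P(L^{1/4}k^{-1/2})=o_P(\rho)$.

It suffices to prove the other claims along an arbitrary sequence of typical rows. For such rows, $k\omega_{xz}=(1+o(1))\xi_{xz}$ uniformly in $z$. So the empirical law of $(k\omega_{xz})_z$ converges to that of $\xi$, together with its first three moments.

Let $\psi_n(v):=\log\bE e^{v(1-U)}$ for $v\ge0$. This function is $1$-Lipschitz, lies in $[0,v]$, and converges pointwise to $v-\log(1+v)$. Moreover $|\psi_n(v)-\frac{n-1}{2(n+1)}v^2|\le Cv^3$ for all $v\ge0$, by Taylor's theorem when $v\le1$ and trivially otherwise. For fixed $u\ge0$ we obtain
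\[\frac1L\log\bE_\cF e^{uLV}=\frac1L\sum_z\psi_n\Big(\frac{uL\omega_{xz}}\rho\Big)\longrightarrow K(u):=\begin{cases}u-\beta\,\bE\log(1+u\xi/\beta),&k/L\to\beta,\\2u^2,&k/L\to\infty.\end{cases}\]
In the first case we used the Lipschitz property and dominated convergence. In the second, the argument of $\psi_n$ is $u\rho\cdot k\omega_{xz}$, and the cubic errors contribute $O(\rho)$ in total.

The function $K$ is smooth and strictly convex on $(0,\infty)$. Its conjugate $K^*(s):=\sup_{u\ge0}(us-K(u))$ is $\beta I(1-s)$ in the first case and $s^2/8$ in the second. Thus $s:=\Delta(a)$ satisfies $K^*(s)=a$, and $s=K'(u)$ for some $u>0$.

We finish with the usual G\"artner--Ellis argument. Once $uL\ge1$, we have $(V-s)_+\le e^{uL(V-s)}$, which gives the upper bound. For the lower bound, fix $u'>u$ and tilt the law of $V$ by $e^{u'LV}$. Since $K$ is differentiable at $u'$, Chernoff's bound shows that $V\to K'(u')>s$ in probability under the tilted law. Undoing the tilt gives
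\[\bP_\cF(V\ge s)\ge\exp\big(-L(u'K'(u')-K(u')+o(1))\big).\]
Now let $u'\downarrow u$.
\end{proof}

\subsection{The Construction}

\begin{lemma}\label{lem:upper}
In either regime, $P$ has a latent model with at most $4N$ states and entropy at most $(1+o_P(1))F$, in which one state has weight at least $1-\rho(\Delta(1)+o_P(1))$.
\end{lemma}

\begin{proof}
Let $D:=\lceil\log_2N\rceil$. For $0\le j\le D$, cut the smaller alphabet into consecutive \emph{level-$j$ blocks} of size $2^{D-j}$, the last possibly shorter. These partitions are nested, and level $j$ has at most $2^j$ blocks.

For $0\le j<D$, set $\phi_j(x,y):=0$ if $x$ is atypical. For typical $x$, set
\[\phi_j(x,y):=\begin{cases}\min\{R_{x'y}:x'\text{ typical and in the level-$j$ block of }x\},&m\le n,\\\min\{R_{xy'}:y'\text{ in the level-$j$ block of }y\},&m>n.\end{cases}\]
Let $\phi_{-1}:=0$ and $\phi_D:=R$. Then $\phi_j$ is nondecreasing in $j$, and
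\[P_{xy}=\sum_{j=0}^D\frac{p_x}n\big(\phi_j(x,y)-\phi_{j-1}(x,y)\big).\]
Restricted to one level-$j$ block, the $j$th summand is a nonnegative function of $x$ times a nonnegative function of $y$. For $j<D$ this follows from the definition of $\phi_j$, and for $j=D$ the block is a single row or column. So we have a latent model with one state per block, and at most $2^{D+1}\le4N$ states.

The total weight of the states at levels above $j$ is $\epsilon_j:=\sum_{x,y}\frac{p_x}n(1-\phi_j(x,y))$, which is nonincreasing in $j$. Fix $a\in(0,1]$ and $a'>a$, and put $t:=1-\rho\Delta(a')$. Let $j$ be the least level with $2^{D-j}\le2N^a$. Then
\[\epsilon_j\le\sum_{x\text{ atypical}}p_x+\rho\Delta(a')+\sum_{x\text{ typical},\,y}\frac{p_x}n\big(t-\phi_j(x,y)\big)_+.\]
Each $\phi_j$ in the last sum is a minimum of at most $2N^a$ entries of typical rows. By Lemma~\ref{lem:sharp}, that sum has conditional expectation at most $2N^a\rho N^{-a'+o(1)}=o(\rho)$, and the first sum is $o_P(\rho)$. Letting $a'\downarrow a$, we get
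\begin{equation}\label{eq:eps}
\epsilon_j\le\rho\big(\Delta(a)+o_P(1)\big)\qquad\text{for all $j$ with }2^{D-j}\le2N^a.
\end{equation}
The case $a=1$ includes $j=0$. This proves the last claim, because level $0$ has a single state.

Let $h$ be the binary entropy function. We can describe a state by saying whether its level is zero, then giving its level, and then its block. Hence
\[H(w)\le h(\epsilon_0)+\epsilon_0\log D+\log2\sum_{j<D}\epsilon_j.\]
The first two terms sum to at most $\rho\Delta(1)\log(1/\rho)+o_P(\rho L)$. Applying \eqref{eq:eps} on an arbitrarily fine finite grid of values $a$ bounds the third term by $\rho L(\int_0^1\Delta+o_P(1))$.
\end{proof}

For $k=\lceil L^4\rceil$ we have $F=(\frac23\sqrt8+o(1))L^{-1/2}$, and $\frac23\sqrt8<2$. Lemmas~\ref{lem:moments} and~\ref{lem:upper} now give Proposition~\ref{prop:counter}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

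\subsection{Step 1}

We use two published facts.

\emph{Sign patterns} \citep{warren1968}. If $T\ge\ell$, then $T$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(4edT/\ell)^\ell$ sign vectors in $\{-1,+1\}^T$. The same bound holds for the number of sets $\{i:f_i>0\}$. To see this, choose one witness point per set and subtract a sufficiently small positive constant from every polynomial.

\emph{Negative association} \citep{joagdev1983}. The coordinates of a uniform point of a simplex are negatively associated. This property is preserved under independent unions and under taking nondecreasing functions of disjoint sets of coordinates. It implies that the probability that all variables exceed given thresholds is at most the product of the individual probabilities. In particular, this product bound applies to the array $(R_{xy})$ given $\cF$.

\begin{lemma}\label{lem:occam}
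Let $1\le r\le N/4$ be an integer and let $\delta\in(0,1]$. Let $s_x\in[0,1]$ be $\cF$-measurable numbers such that $\bP_\cF(R_{xy}\le1-s_x)\ge\delta$ whenever $s_x>0$. Put
\[\gamma:=\frac{5r}{\delta N}\log\frac{8eN}r.\]
On the event of Lemma~\ref{lem:moments}, outside a further event of probability at most $e^{-M}$,
\[\tau(r)\ge\sum_xp_xs_x-\sqrt\gamma\,\Big(\big(m\textstyle\sum_xp_x^2s_x^2\big)^{1/2}+C\sigma\Big).\]
\end{lemma}

\begin{proof}
Condition on $\cF$ and let $\Theta_{xy}:=p_x(1-s_x)/n$. If $\rank Q\le r$, then $Q-\Theta$ has rank at most $r+1$. Its entries are therefore quadratic polynomials in $\ell:=(r+1)(m+n)$ variables. Since $rM\le\ell\le4rM\le mn$, Warren's bound gives
\[\log|\cR_r(\Theta)|\le\ell\log\frac{8e\,mn}\ell\le4rM\log\frac{8eN}r.\]
Delete from each set in $\cR_r(\Theta)$ the cells in rows with $s_x=0$. Call a resulting set $\Gamma$ \emph{consistent} if $R_{xy}>1-s_x$ for all $(x,y)\in\Gamma$. By negative association, a fixed $\Gamma$ is consistent with probability at most $e^{-\delta|\Gamma|}$. The probability that some consistent set has more than $\gamma mn$ cells is thus at most
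\[\exp\Big(4rM\log\frac{8eN}r-\delta\gamma mn\Big)=\exp\Big(-rM\log\frac{8eN}r\Big)\le e^{-M}.\]

Suppose this does not happen, and let $Q\le P$ have rank at most $r$. The set $\Gamma:=\{(x,y):s_x>0,\ Q_{xy}>\Theta_{xy}\}$ is consistent, so $|\Gamma|\le\gamma mn$. Bound $Q$ by $P$ on $\Gamma$ and on the rows with $s_x=0$, and by $\Theta$ elsewhere. This gives
\[\sum_{x,y}Q_{xy}\le1-\sum_xp_xs_x+\sum_{(x,y)\in\Gamma}\frac{p_x}n\big(s_x+R_{xy}-1\big).\]
By Cauchy--Schwarz, the last sum is at most
\[\sqrt\gamma\,\Big(m\sum_xp_x^2s_x^2\Big)^{1/2}+\sqrt\gamma\,\Big(\frac mn\sum_{x,y}p_x^2(R_{xy}-1)^2\Big)^{1/2}.\]
Lemma~\ref{lem:moments} bounds the second term by $C\sigma\sqrt\gamma$.
\end{proof}

\subsection{Step 2}

\begin{lemma}\label{lem:linear}
There is an absolute constant $c_0\in(0,1/4]$ such that $\tau(\lfloor c_0N\rfloor)\ge c_0/\sqrt k$ with probability at least $1-C/N$.
\end{lemma}

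\begin{proof}
By Lemma~\ref{lem:crude}, we may apply Lemma~\ref{lem:occam} with $s_x=c_1\|\omega_x\|$ and $\delta=c_1$. Together with Lemma~\ref{lem:moments}, this gives $\tau(r)\ge c_1\sigma/4-C\sigma\sqrt\gamma$. If $r/N$ is at most a small absolute constant, the right side is at least $c_1\sigma/8\ge c_1/(8\sqrt k)$.
\end{proof}

The next lemma adapts Lemma~B.3 of \citet{dhanakshirur2026}. Latent weights come with no floor, so we use the $r$th largest weight as one.

\begin{lemma}\label{lem:floor}
Let $w_1\ge w_2\ge\cdots$ be a probability vector with $\sum_{i>r}w_i\ge\epsilon>0$. Then $S_\alpha(w)\ge r\epsilon^{\alpha/(1-\alpha)}$ for all $\alpha\in[0,1)$.
\end{lemma}

\begin{proof}
The case $\alpha=0$ is clear. Otherwise let $\eta:=w_r>0$. Then $\sum_{i\le r}w_i^\alpha\ge r\eta^\alpha$ and $\sum_{i>r}w_i^\alpha\ge\epsilon\eta^{\alpha-1}$. The larger of two numbers is at least their weighted geometric mean, so
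\[\sum_iw_i^\alpha\ge(r\eta^\alpha)^{1-\alpha}(\epsilon\eta^{\alpha-1})^\alpha=r^{1-\alpha}\epsilon^\alpha.\qedhere\]
\end{proof}

\begin{proof}[Proof of (iv)]
The first claim follows from \eqref{eq:tail} and Lemmas~\ref{lem:linear} and~\ref{lem:floor}. Together with $G_\alpha\ge0$, it gives the lower bound in the second claim.

For the upper bound, we may pass to a subsequence on which $k/L$ is bounded or tends to infinity. If it is bounded, then $\log k=O(\log L)$ and $G_\alpha\le L$ suffices. Otherwise, with high probability all states but one in the model of Lemma~\ref{lem:upper} have total weight at most $3\sqrt{L/k}$. By concavity,
\[\sum_iw_i^\alpha\le1+(4N)^{1-\alpha}\big(3\sqrt{L/k}\big)^\alpha.\]
Taking logarithms and dividing by $1-\alpha$ completes the proof.
\end{proof}

\subsection{Step 3}

Fix any latent model with decreasing weights, and let $W$ be a random index with law $w$. The bounds below depend on the model only through \eqref{eq:tail}, so they hold for all latent models at once.

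\begin{proof}[Proof of (i)]
Since $w_i\le1/i$, we have $H(w)\ge\bE\log W$. Therefore
\[L-H(w)\le\int_0^L\bP\big(W\le Ne^{-u}\big)\,du\le2+\sum_{j=2}^{\lfloor L\rfloor}\big(1-\tau(\lfloor Ne^{-j}\rfloor)\big).\]
For each $j$ in this sum, apply Lemma~\ref{lem:occam} with $r=\lfloor Ne^{-j}\rfloor$ and $s_x=1-e^{-j/(2k)}$. Lemma~\ref{lem:crude} allows $\delta=c_1e^{-j/2}$, so $\gamma\le Cje^{-j/2}$. With probability at least $1-C/N-Le^{-M}$, for all these $j$,
\[1-\tau(\lfloor Ne^{-j}\rfloor)\le e^{-j/(2k)}+C\sqrt j\,e^{-j/4}.\]
Summing gives $L-H(w)\le C+\int_0^Le^{-u/(2k)}\,du$, which is (i).
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
By Lemma~\ref{lem:upper}, it remains to prove $H(w)\ge(1-o_P(1))F$, with $F$ as in \eqref{eq:F}.

Fix $0<a'<a\le1$. Apply Lemma~\ref{lem:occam} with $r=\lfloor2N^{1-a}\rfloor$, taking $s_x=\rho\Delta(a')$ on typical rows and $s_x=0$ elsewhere. Lemma~\ref{lem:sharp} allows $\delta=N^{-(a+a')/2}$ on an $\cF$-measurable event of probability $1-o(1)$; off that event, take all $s_x=0$. Then $\gamma\to0$. Also, the typical rows have mass $1-o_P(1)$, and $\sigma=O_P(k^{-1/2})=o_P(\rho)$. Letting $a'\uparrow a$, we obtain
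\begin{equation}\label{eq:profile}
\tau\big(\lfloor2N^{1-a}\rfloor\big)\ge\rho\big(\Delta(a)-o_P(1)\big)\qquad\text{for each fixed }a\in(0,1].
\end{equation}

Given $W>1$, the index $i$ has conditional probability at most $1/(i-1)$. Hence
\[H(w)\ge h(1-w_1)+\bE\big[\log(W-1);\,W>1\big]\ge h(1-w_1)+L\int_0^1\tau\big(\lfloor2N^{1-a}\rfloor\big)\,da.\]
By \eqref{eq:profile} on an arbitrarily fine finite grid, and the monotonicity of $\tau$, the last term is at least $\rho L(\int_0^1\Delta-o_P(1))$.

To recover the other term of $F$, pass to a subsequence on which $(\log k)/L$ converges. If the limit is zero, that term is $o(\rho L)$ and we are done. Otherwise $F\to0$. In that case, either $w_1<1/2$ and $H(w)\ge\log2>F$, or $\tau(2)\le1-w_1\le1/2$. In the latter case, \eqref{eq:profile} with $a=1$ gives $h(1-w_1)\ge(1-o_P(1))\rho\Delta(1)\log(1/\rho)$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:detect} and~\ref{cor:erce}}\label{app:cor}

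\begin{proof}[Proof of Corollary~\ref{cor:detect}]
For all $\alpha\in[0,1]$,
\[\log k\ge H_\alpha(q)\ge-\log\sigma^2=\log k-O_P(1).\]
So it suffices to compare $G_\alpha$ with $\log k$, and we may do so along subsequences.

Let $\alpha=1$. If $k=O(L)$, then $G_1=\Omega(L)$ by Theorem~\ref{th:main}(i), and the edge is visible. If $\log k=\Omega(L)$, then $G_1\to0$ by (iii), and the edge is hidden. If $k/L\to\infty$ and $\log k=o(L)$, then (iii) reads
\[G_1=(1+o_P(1))\,3\sqrt{k_*/k}\,\log L.\]
Since $\log k_*=(3+o(1))\log L$, the first row follows.

The second row follows from (iv), because $\kappa_\alpha$ solves $1-\frac{\alpha\kappa}{2(1-\alpha)}=\kappa$. For $\alpha\le1/L$, the first bound in (iv) and $k\le N$ give $e^{G_\alpha}\ge c'N$ for an absolute constant $c'>0$. This proves the third row.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erce}]
Let $\hat P$ be the empirical distribution and $P'$ the fitted joint law. We have $\bE\,\mathrm{KL}(\hat P\|P)\le\bE\,\chi^2(\hat P\|P)\le mn/\nu$. So $\mathrm{KL}(\hat P\|P)\le\lambda$ with probability at least $1-1/(mn)$. On this event, comparing scores with any latent model of $P$ with weights $w$ gives
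\begin{equation}\label{eq:basic}
\mathrm{KL}(\hat P\|P')+\lambda S_\alpha(\hat w)\le\lambda\big(S_\alpha(w)+2\big).
\end{equation}
Put $c_*:=c_0/4$. In case (a), \eqref{eq:basic} gives $S_\alpha(\hat w)\le c_*N+2<2c_*N$.

In case (b), apply \eqref{eq:basic} with a latent model of $P$ that has $N$ states. Pinsker's inequality gives $\max_{x,y}|P'_{xy}-P_{xy}|\le\zeta:=3\sqrt{\lambda N}$. Let $r:=\lfloor c_0N\rfloor-1$, and let $Q$ be the sum of the $r$ heaviest components of the fitted model. Subtracting $\zeta$ from every entry of $Q$ gives a matrix of rank at most $r+1$ that lies below $P$. By Lemma~\ref{lem:linear}, the other components have total weight at least
\[\tau(r+1)-mn\zeta\ge c_0N^{-1/2}-3N^{-3/2}\ge\tfrac12c_0N^{-1/2}.\]
Lemma~\ref{lem:floor} with $\alpha=1/L$ now gives $S_\alpha(\hat w)\ge(e^{-1/2}-o(1))c_0N\ge2c_*N$.
\end{proof}

\section{LLM Disclosure}

This paper was written by a language model. No experiments were run, and the proofs have not been machine-checked. Several accounts of earlier work, including the statement of Conjecture~\ref{conj}, are paraphrased from memory.

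\end{document}
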